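# Distance Weighted Discrimination and the Safety of Worst-Class Training

Claude

*Autonomous unpublished manuscript*

With unbalanced data, a classifier is often judged by the larger of its within-class errors, or by another $L_p$ norm of them. The direct convex approach minimizes the same norm of the within-class surrogate risks. We ask for which losses this is *safe*: at the population level, it should never do worse on the target criterion than giving the classes equal total weight. We show that a loss is safe exactly when its minimal risk is a combination of those of the hinge and exponential losses. Among losses that charge violations linearly, only the hinge loss and the loss of Distance Weighted Discrimination (DWD) qualify, up to location and scale. We also find sharp worst-case ratios to the optimal error. DWD attains $2^{1-1/p}$, the best value possible for a strictly positive loss. Generalized DWD with exponent $q$ has ratio $\{1+\max(q,1/q)\}^{1-1/p}$, and the logistic loss has no finite ratio. A finite-sample bound, a monotone and consistent adaptive scheme, and a characterization for any number of classes are also given.

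KEY WORDS: Adaptive weighting; Fisher consistency; Hellinger affinity; Surrogate loss; Unbalanced data.

## 1. INTRODUCTION

Distance Weighted Discrimination (DWD; Marron, Todd, and Ahn 2007) minimizes a sum of reciprocal distances to the decision boundary, so that every observation influences the fit. Many other decreasing functions of the distance would serve that purpose. Later work has accordingly treated the reciprocal as one member of a family of powers (Liu, Zhang, and Wu 2011; Wang and Zou 2018). We show that a problem about unbalanced data singles it out.

Extending Qiao and Liu (2009), Qiao et al. (2010) assess weighted DWD by the $L_p$ norm of its two within-class errors. The cases $p=1,2,\infty$ are the mean, mean square, and maximal within group errors (MWGE, MSWGE, and MaxWGE). They show that giving the classes equal total weight is Fisher consistent for MWGE. For the other two criteria, they start from the MWGE rule and adjust its weights heuristically.

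One could instead minimize the $L_p$ norm of the two within-class DWD risks. This is a single convex program with no weights to choose. For $p=\infty$ and the logistic loss, it is group distributionally robust optimization with the classes as groups (Sagawa et al. 2020). Experiments suggest that such training often does no better than simple balancing (Idrissi et al. 2022). Our question is: *for which losses can it never do worse?* DWD turns out to have this property, while every other power of the distance lacks it.

The closest earlier theory concerns exact consistency. Nguyen, Wainwright, and Jordan (2009) and Kitagawa, Sakaguchi, and Tetenov (2021) identify constrained problems in which only hinge-type losses are consistent. The former also associate the hinge loss with variational distance and the exponential loss with Hellinger distance, a viewpoint that we use throughout. Narasimhan et al. (2022) obtain consistency for criteria such as MSWGE and MaxWGE by solving a sequence of cost-sensitive problems. They note that the guarantees for earlier surrogate methods concern only the relaxed problem. It is known in boosting that the exponential loss equalizes the weighted risks of the two classes (Rudin and Schapire 2009). To our knowledge, neither the safe losses nor the worst-case ratios have been determined before.

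Section 2 formulates the problem and an adaptive scheme, and Section 3 works out two examples. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. TRAINING ON A NORM OF THE CLASS RISKS

### 2.1 Criteria and Weighted Rules

Let $g_+$ and $g_-$ be the class-conditional densities, with expectations $E_+$ and $E_-$. A classifier is a measurable map $\phi$ into $[-1,1]$, which predicts "+1" with probability $(1+\phi)/2$. Its error vector is
$$\mathbf e(\phi)=\bigl(E_+(1-\phi)/2,\;E_-(1+\phi)/2\bigr).$$
Fix $p\in(1,\infty]$, and put $e^*_p=\inf_\phi|\mathbf e(\phi)|_p$. Write $s=1/(p-1)$, with $s=0$ when $p=\infty$. The conjugate exponent is $p'=1+s$.

**Assumption 1.** (i) The affinity $B=\int\sqrt{g_+g_-}$ is positive. (ii) For each $w\in(0,\infty)$, the set $\{wg_+=g_-\}$ has probability zero under both classes.

Part (i) excludes the trivial case of disjoint classes, and part (ii) excludes ties. Note that $B\le1$. We identify rules that agree almost surely under both classes. The unique minimizer of $we_++e_-$ is then
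$$\phi_w=\operatorname{sign}(wg_+-g_-),$$
and we write $\mathbf e(w)=\mathbf e(\phi_w)$. In particular, $\phi_1$ is the MWGE rule.

### 2.2 Formulation

**Assumption 2.** The loss $V:\mathbb R\to[0,\infty)$ is convex and nonincreasing, tends to $0$ at $+\infty$, and is differentiable at $0$ with $V'(0)<0$.

The last condition is the usual one for Fisher consistency (Bartlett, Jordan, and McAuliffe 2006). The DWD loss is
$$V_D(t)=2-t\quad(t\le1),\qquad V_D(t)=1/t\quad(t>1).$$
The tuning constant of DWD only rescales the loss and its argument, so we set it to one.

As in the study of Fisher consistency, the score $f$ ranges over all measurable functions. We allow the values $\pm\infty$, with $V(\infty)=0$, $V(-\infty)=\infty$, and $0\cdot\infty=0$. The class risks are $\mathbf R(f)=(E_+V(f),\,E_-V(-f))$. The *norm rule* of $V$ is the sign of a solution of
$$\min_f|\mathbf R(f)|_p. \tag{1}$$
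For linear DWD and $p=2$ or $\infty$, the sample version of (1) is a second-order cone program.

Let $f_w$ minimize $wR_++R_-$. Call $w$ a *balancing weight* if
$$R_+(f_w)=w^sR_-(f_w). \tag{2}$$
Lemmas A.1 and A.3 show that a balancing weight $w$ exists, and that every solution of (1) has sign $\phi_w$. The norm rule is therefore well defined.

**Definition.** The loss $V$ is *safe* if its norm rule $\phi$ satisfies $|\mathbf e(\phi)|_p\le|\mathbf e(\phi_1)|_p$ for every pair of densities obeying Assumption 1.

### 2.3 An Adaptive Scheme

Let $\sigma(t)$ be $t$ truncated to $[-1,1]$. Let $\tau(t)$ equal $t$ for $t>1$, $1$ for $|t|\le1$, and $1/|t|$ for $t<-1$. Checking the three cases gives
$$V_D(t)=1-\sigma(t)+1/\tau(t),\qquad V_D(-t)=1+\sigma(t)+\tau(t).$$
Hence, for DWD and every score $f$,
$$\mathbf R(f)=2\mathbf e(\sigma\circ f)+\mathbf u(f),\qquad \mathbf u(f)=\bigl(E_+\{1/\tau(f)\},\,E_-\tau(f)\bigr). \tag{3}$$
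The rule $\sigma\circ f$ equals $\operatorname{sign}f$ wherever $|f|\ge1$. Identity (3) suggests subtracting the current value of $\mathbf u$ and refitting.

*Step 1.* Let $f^{(0)}=f_1$, the DWD fit with MWGE weights.

*Step 2.* Given $f^{(k)}$, let $f^{(k+1)}$ minimize $|\{\mathbf R(f)-\mathbf u(f^{(k)})\}_+|_p$, where the positive part is taken coordinatewise.

Each step is a convex program, and there is no step size.

## 3. TWO EXAMPLES

Both examples are population calculations under MaxWGE.

### 3.1 The Exponential Weight Update

On $[0,1]$, let $g_-=1$ and $g_+(x)=0.9+0.3x^2$. The MWGE rule cuts at $1/\sqrt3$ and has errors $(0.539,0.423)$.

The two-step update of Qiao et al. (2010) moves to $w=\exp(e_+-e_-)=1.123$. Since $0.9w>1$, every point is then labeled "+1," and MaxWGE equals $1$. The norm rule of DWD, obtained from (6) below, has MaxWGE $0.485$. The optimum is $0.481$.

### 3.2 The Logistic Loss

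Take three cells, with $g_+=(0.994,0.005,0.001)$ and $g_-=(0,0.01,0.99)$. The MWGE rule has MaxWGE $0.6\%$. The likelihood ratio is discrete here, but Lemma A.1 still determines the label of every cell without a tie.

For the logistic loss, $\mathbf R(f_2)=(0.00967,0.00893)$, so (2) holds at some $w>2$. The middle cell changes its label, and MaxWGE rises to at least $1\%$. For DWD, the balancing weight is $1.36$ and no label changes.

## 4. THEORETICAL RESULTS

Assumptions 1 and 2 are in force through Section 4.4. The *envelope* of $V$ is its minimal conditional risk at odds $o$,
$$h(o)=\min_t\{oV(t)+V(-t)\},\qquad 0<o<\infty .$$
It is concave and nondecreasing, with $h(o)=oh(1/o)$ and $h(1)=2V(0)$.

### 4.1 Characterization of the Safe Losses

**Theorem 1.** For each $p\in(1,\infty]$, the following are equivalent.

(a) $V$ is safe.

(b) Whenever the MWGE rule has equal within-class errors, the norm rule coincides with it.

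(c) There are $c,\beta\ge0$ such that
$$h(o)=c\min(1,o)+2\beta\sqrt o. \tag{4}$$

(d) There is $t_0\ge0$ such that $V$ is affine on $[-t_0,t_0]$ and
$$V(t)\{V(-t)-V(-t_0)+V(t_0)\}=V(t_0)^2\quad\text{for all }t\ge t_0. \tag{5}$$

Thus safety does not depend on $p$. In the situation of (b), the MWGE rule is already optimal for every $p$. Every unsafe loss therefore abandons an optimal rule for some distribution.

The two terms of (4) are multiples of the hinge and exponential envelopes. Condition (5) says that the reward for a large correct margin is determined by the penalty for a large incorrect one. When violations are charged through slack variables at a linear cost, that penalty is linear, and the reward must be a reciprocal.

**Corollary 2.** Suppose $V$ is affine on $(-\infty,0]$. Then $V$ is safe if and only if it has one of the forms
$$V(t)=\gamma(t_0-t)_+\quad(t_0>0),\qquad V(t)=\beta V_D\{1+\gamma(t-t_0)/\beta\}\quad(t_0\ge0),$$
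with $\beta,\gamma>0$. For $V_D$ itself, the norm rule is $\phi_w$, where $w$ is the unique root of
$$2e_+(w)+B/\sqrt w=w^s\{2e_-(w)+B\sqrt w\}. \tag{6}$$
This rule is strictly better than the MWGE rule unless the two coincide.

The exponential loss is safe only because it always selects $w=1$. In contrast, (6) moves the weight whenever $e_+(1)\ne e_-(1)$.

### 4.2 Worst-Case Ratios

Let $\kappa_p(V)$ be the supremum of $|\mathbf e(\phi)|_p/e_p^*$ over all pairs of densities obeying Assumption 1, where $\phi$ is the norm rule. We consider strictly positive losses, which are those that leave every observation some influence. At each $o>1$ where $h$ is differentiable, put
$$a(o)=oh'(o),\qquad b(o)=h(o)-oh'(o).$$

**Theorem 3.** Suppose $V>0$ on $\mathbb R$, and let $\Lambda=\limsup_{o\to\infty}\max(a/b,\,b/a)$.

(a) $\kappa_p(V)\ge(1+\Lambda)^{1-1/p}\ge2^{1-1/p}$.

(b) If there are $c\ge0$ and $\Lambda'\ge1$ with $1/\Lambda'\le(b-c)/a\le\Lambda'$ at all such $o$, then $\kappa_p(V)\le(1+\Lambda')^{1-1/p}$.

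In particular, $\kappa_p(V)$ is finite if and only if $\Lambda$ is finite.

The generalized DWD loss equals $q+1-qt$ for $t\le1$ and $t^{-q}$ for $t>1$. It has $a=o^{1/(q+1)}$ and $b=q+1+qa$, so the two bounds agree with $c=q+1$. The exponential loss has $a=b$. The logistic loss has $a=o\log(1+1/o)\to1$ and $b=\log(1+o)\to\infty$. This gives Table 1.

Table 1. Safety and exact worst-case ratios

| Loss | $h(o)$ for $o\ge1$ | Safe | $\kappa_p$ |
|---|---|---|---|
| DWD | $2+2\sqrt o$ | yes | $2^{1-1/p}$ |
| Exponential | $2\sqrt o$ | yes | $2^{1-1/p}$ |
| Generalized DWD, $q\ne1$ | $(q+1)(1+o^{1/(q+1)})$ | no | $\{1+\max(q,1/q)\}^{1-1/p}$ |
| Logistic | $o\log(1+1/o)+\log(1+o)$ | no | $\infty$ |

The MWGE rule is always within a factor $2^{1-1/p}$ of the optimum, by (A.4). Worst-class logistic training can therefore be worse than plain balancing by an arbitrarily large factor, even with unlimited data and an unrestricted model. The distributions that show this have small optimal error. Also, although generalized DWD approaches the hinge loss after rescaling as $q\to\infty$, its ratio diverges.

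### 4.3 Approximate Minimizers and Finite Samples

For DWD, safety survives inexact minimization. Let $\Delta(f)=|\mathbf R(f)|_p-\min_{f'}|\mathbf R(f')|_p$.

**Theorem 4.** Let $V=V_D$, and let $w$ solve (6). For every score $f$ with $\Delta=\Delta(f)<\infty$, and for each class $j$,
$$e_j(\sigma\circ f)\le e_j(w)+\Delta/2+(2+3\sqrt s)\sqrt{B\Delta}.$$
Consequently,
$$|\mathbf e(\sigma\circ f)|_p\le|\mathbf e(\phi_1)|_p+\Delta+(4+6\sqrt s)\sqrt{B\Delta}. \tag{7}$$

**Corollary 5.** Let $\mathcal F$ be the ball of radius $r$ in a separable reproducing kernel Hilbert space whose kernel is measurable and bounded by one. Let $\hat f$ minimize the sample version of (1) for DWD over $\mathcal F$, based on $n_+$ and $n_-$ independent observations from the two classes. With probability at least $1-\delta$, (7) holds for $\hat f$ with
$$\Delta=\inf_{f\in\mathcal F}\Delta(f)+2r\bigl\{2+\sqrt{2\log(4/\delta)}\bigr\}\bigl(n_+^{-1/2}+n_-^{-1/2}\bigr).$$

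The sampling term does not involve the dimension.

### 4.4 Consistency of the Adaptive Scheme

By Theorem 3, a single solution of (1) with the DWD loss is not Fisher consistent for $p>1$. Iteration removes the gap, and no step increases the criterion.

**Theorem 6.** Let $E_k=|\mathbf e(\operatorname{sign}f^{(k)})|_p$ for the scheme of Section 2.3. Then $E_0\ge E_1\ge\cdots$, and
$$E_k\le e_p^*+\frac{B}{2k}\qquad(k\ge1).$$

The scheme is in the spirit of the proximal point method applied to a dual problem (Rockafellar 1976), with the reciprocal tail of DWD supplying the proximal term. We do not claim that it is faster than a direct search over $w$.

### 4.5 More Than Two Classes

Let there be $K\ge2$ classes with everywhere positive densities $g_1,\dots,g_K$. Suppose that each set $\{g_j=wg_k\}$, for $j\ne k$ and $w>0$, is null. A loss is now any measurable map $\boldsymbol\ell:\mathbb R^m\to[0,\infty)^K$, together with a measurable decoder from scores to labels. The class risks are $R_j(f)=E_j\ell_j(f)$, and the envelope is $h(\mathbf g)=\inf_t\mathbf g\cdot\boldsymbol\ell(t)$ for $\mathbf g\in(0,\infty)^K$.

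**Assumption 3.** The envelope is symmetric in its arguments and is attained at some measurable $t(\mathbf g)$. If $\mathbf g$ has a unique largest coordinate, every minimizer is decoded as that class.

The loss is safe if, for all such densities, every minimizer of $|\mathbf R|_p$ has $|\mathbf e|_p$ at most that of the MWGE rule $\arg\max_jg_j$.

**Theorem 7.** Under Assumption 3, for each $p\in(1,\infty]$, a loss is safe if and only if
$$h(\mathbf g)=\alpha\sum_jg_j+c\Bigl(\sum_jg_j-\max_jg_j\Bigr)+K\beta\Bigl(\prod_jg_j\Bigr)^{1/K} \tag{8}$$
for some $\alpha,c,\beta\ge0$, with $c$ and $\beta$ not both zero.

The first term reflects a constant added to the loss. The last is the envelope of the multiclass exponential loss of Zhu et al. (2009).

The multicategory DWD loss $V_D(f_y)$ with $\sum_jf_j=0$ (Wang and Zou 2019) is not safe for $K\ge3$. Indeed, taking $f_j=\delta^{-1/2}$ for $j<K$ gives $h(1,\dots,1,\delta)=O(\sqrt\delta)$ as $\delta\to0$, which is incompatible with (8).

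A safe convex loss comes from the conjugate construction of Duchi, Khosravi, and Ruan (2018):
$$\ell_y(\mathbf f)=\min_{\boldsymbol\rho,\boldsymbol\tau}\max_j\{f_j-f_y+2(1-\rho_j)+\tau_j\}. \tag{9}$$
Here $\boldsymbol\rho$ is a probability vector, $\boldsymbol\tau>0$ satisfies $\prod_j\tau_j\ge1$, and the decoder is $\arg\max_jf_j$. Its envelope is (8) with $(\alpha,c,\beta)=(0,2,1)$, which for $K=2$ is the envelope of DWD.

## 5. CONCLUSION

We have determined when training on a norm of the class risks is guaranteed to do at least as well as balancing the classes. If violations are charged linearly and every observation keeps some influence, this requirement forces the DWD loss, up to location and scale. DWD also attains the best worst-case ratio among strictly positive losses.

Like Fisher consistency, these are statements about unrestricted scores. For linear rules they apply through the approximation term in Corollary 5, which need not be small. Safety also does not say that DWD beats other losses on every distribution. Finding conditions for exact safety of linear DWD remains open.

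## APPENDIX

The first two lemmas hold for any number of classes. For a positive weight vector $\mathbf W$, let $\phi_{\mathbf W}=\arg\max_jW_jg_j$, with errors $\mathbf e(\mathbf W)$. Let $f_{\mathbf W}$ minimize $\mathbf W\cdot\mathbf R$, and write $\mathbf W^s=(W_j^s)$. Call $\mathbf W$ balancing if $\mathbf R(f_{\mathbf W})\propto\mathbf W^s$. With two classes, $\mathbf W=(w,1)$ and this is (2).

**Lemma A.1.** (a) If $\mathbf W$ is balancing, then $f_{\mathbf W}$ minimizes $|\mathbf R|_p$. Every minimizer of $|\mathbf R|_p$ also minimizes $\mathbf W\cdot\mathbf R$, and so yields $\phi_{\mathbf W}$ away from ties.

(b) If $\mathbf e(\mathbf W)\propto\mathbf W^s$, then $\phi_{\mathbf W}$ is the only minimizer of $|\mathbf e|_p$.

*Proof.* Hölder's inequality is an equality at nonnegative multiples of $\mathbf W^s$. Hence, for every $f$,
$$|\mathbf W|_{p'}|\mathbf R(f)|_p\ge\mathbf W\cdot\mathbf R(f)\ge\mathbf W\cdot\mathbf R(f_{\mathbf W})=|\mathbf W|_{p'}|\mathbf R(f_{\mathbf W})|_p.$$
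A minimizer of $\mathbf W\cdot\mathbf R$ minimizes the integrand almost everywhere, which fixes its label away from ties. Part (b) follows from the same chain with $\mathbf e$ in place of $\mathbf R$. ∎

**Lemma A.2.** Let $\mathbf e=\mathbf e(\mathbf W)$. Suppose that $e_j/W_j^s\ge e_k/W_k^s$ whenever $W_j/W_j^0>W_k/W_k^0$. Then $|\mathbf e|_p\le|\mathbf e(\mathbf W^0)|_p$. With two classes, the inequality is strict unless $\phi_{\mathbf W}=\phi_{\mathbf W^0}$.

*Proof.* Let $p=\infty$. By hypothesis, the largest error is attained by a class $j$ that maximizes $W_j/W_j^0$. Its decision region under $\mathbf W$ contains its region under $\mathbf W^0$. Thus $|\mathbf e|_\infty=e_j\le e_j(\mathbf W^0)$.

Let $p<\infty$, and put $v_j=e_j^{p-1}$, so that $v_j/W_j=(e_j/W_j^s)^{p-1}$. Consider a point labeled $k$ under $\mathbf W^0$ and $j\ne k$ under $\mathbf W$. There $W_jg_j>W_kg_k$ and $W^0_jg_j<W^0_kg_k$. The hypothesis gives $v_j/W_j\ge v_k/W_k$, and hence $v_jg_j\ge v_kg_k$. Integrating over all such points,
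$$|\mathbf e|_p^p=\mathbf v\cdot\mathbf e\le\mathbf v\cdot\mathbf e(\mathbf W^0)\le|\mathbf e|_p^{p-1}|\mathbf e(\mathbf W^0)|_p.$$

With two classes, $B>0$ gives $\mathbf e\ne\mathbf 0$, so the class whose relative weight increases has $e_j>0$. In both cases the comparison is then strict if the relabeled set has positive probability. ∎

We now specialize to two classes. For $o>1$, every minimizer of $oV(t)+V(-t)$ is positive, because the derivative at zero is $(o-1)V'(0)<0$. Choose minimizers $t(o)$, monotone in $o$, with $t(1/o)=-t(o)$, and put $t(0)=-\infty$ and $t(\infty)=\infty$. We take $f_w=t(o)$, where $o=wg_+/g_-$.

The number $V(t(o))$ is a supergradient of $h$ at $o$. Therefore, outside the countable set where $h$ is not differentiable,
$$V(t(o))=h'(o),\qquad V(-t(o))=h(o)-oh'(o), \tag{A.1}$$
and both left sides are continuous at $o$. The exceptional set carries no probability, by Assumption 1(ii).

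Define two measures on $(1,\infty)$. Let $\mu_-$ be the law of $o$ under class "−1," restricted to this interval. Let $\mu_+$ be $w$ times the law of $1/o$ under class "+1," restricted in the same way. Write $\mu(F)=\int F\,d\mu$ and $|\mu|=\mu(1)$.

**Lemma A.3.** (a) A balancing weight exists.

(b) We have $we_+(w)=|\mu_+|$, $e_-(w)=|\mu_-|$, and
$$wR_+(f_w)=\mu_+(b)+\mu_-(a),\qquad R_-(f_w)=\mu_-(b)+\mu_+(a). \tag{A.2}$$
Thus $w$ is balancing if and only if
$$\mu_+(b)+\mu_-(a)=w^{p'}\{\mu_-(b)+\mu_+(a)\}. \tag{A.3}$$

(c) Let $w>0$. Let $\mu_\pm$ be any finite, absolutely continuous measures on $(1,\infty)$ with bounded support, not both zero. For small $\delta>0$, some pair of densities obeying Assumption 1 has the measures $\delta\mu_\pm$ at weight $w$.

*Proof.* (a) The integrand of $wR_+(f_w)+R_-(f_w)$ is at most $V(0)(wg_++g_-)$. By (A.1) and dominated convergence, $\mathbf R(f_w)$ is continuous in $w$.

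Comparison with a constant score $t$ gives $R_+(f_w)\le V(t)+V(-t)/w$. So $R_+(f_w)\to0$ as $w\to\infty$, and likewise $R_-(f_w)\to0$ as $w\to0$. By convexity, $R_++R_-\ge2V(0)\int\min(g_+,g_-)>0$. Hence $R_+(f_w)-w^sR_-(f_w)$ changes sign.

(b) The pair $\{wg_+V(f_w),\,g_-V(-f_w)\}$ equals $g_-\cdot\{a(o),b(o)\}$ where $1<o<\infty$. It equals $wg_+\cdot\{b(1/o),a(1/o)\}$ where $0<o<1$, and it vanishes where $o$ is $0$ or $\infty$. Integration gives (A.2). The formulas for the errors are immediate.

(c) Let $m_\pm$ be the densities of $\mu_\pm$. For $x>1$, put
$$g_-(x)=\delta m_-(x),\quad g_+(x)=\delta xm_-(x)/w,\quad g_+(-x)=\delta m_+(x)/w,\quad g_-(-x)=\delta xm_+(x).$$
Spread the remaining mass of $g_+$ over $(0,1)$, and that of $g_-$ over $(-1,0)$. ∎

### Proof of Theorem 1

(a)⇒(b). If $e_+(1)=e_-(1)$, then $\phi_1$ is the only optimal rule, by Lemma A.1(b). The norm rule of a safe loss must therefore equal it.

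(b)⇒(c). Suppose $b-a$ takes different values at two points of differentiability. By continuity there, we can find uniform distributions $U_1,U_2$ on short intervals with $U_1(b-a)\ne U_2(b-a)$. Let $U_0$ be uniform on $(1,2)$. Apply Lemma A.3(c) with $w=1$, $\mu_+=U_0+U_1$, and $\mu_-=U_0+U_2$.

Then $e_+(1)=e_-(1)$, while (A.2) gives $R_+(f_1)\ne R_-(f_1)$. So any balancing weight $w$ differs from $1$. Because of $U_0$, the likelihood ratio falls immediately above $1$, and immediately below $1$, with positive probability. Hence $\phi_w\ne\phi_1$, contradicting (b).

Thus $h-2oh'$ equals a constant $c$ almost everywhere on $(1,\infty)$. The locally Lipschitz function $(h-c)/\sqrt o$ then has derivative zero almost everywhere, so it equals a constant $2\beta$. The identity $h(o)=oh(1/o)$ extends this to (4). Monotonicity gives $\beta\ge0$, and concavity at $o=1$ gives $c\ge0$.

(c)⇒(a). By (A.1),
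$$\mathbf R(f_w)=c\,\mathbf e(w)+\beta B\,(w^{-1/2},w^{1/2}).$$
At a balancing weight, therefore,
$$c\{e_+(w)-w^se_-(w)\}=\beta B\,(w^{s+1/2}-w^{-1/2}).$$
If $c=0$, then $\beta=V(0)>0$ and $w=1$. If $c>0$, then $e_+(w)-w^se_-(w)$ is zero or has the sign of $w-1$. Lemma A.2 applies with $\mathbf W^0=(1,1)$.

(c)⇒(d). On $[0,\infty)$, the function $V(-t)$ increases continuously and strictly from $V(0)=c/2+\beta$ to infinity. Define $t_0\ge0$ by $V(-t_0)=c+\beta$. For $o>1$, (A.1) gives
$$V(t(o))=\beta/\sqrt o,\qquad V(-t(o))=c+\beta\sqrt o.$$
If $\beta>0$, then $t(o)$ sweeps out $(t_0,\infty)$. Hence $V(t)\{V(-t)-c\}=\beta^2$ there, and $V(t_0)=\beta$ by continuity. If $\beta=0$, then $t(o)=t_0$ and $V$ vanishes on $[t_0,\infty)$. In both cases (5) holds. Moreover $V(t_0)+V(-t_0)=2V(0)$, so the convex function $V$ is affine on $[-t_0,t_0]$.

(d)⇒(c). Put $\beta=V(t_0)$ and $c=V(-t_0)-\beta$. For $o>1$, the function $oV(t)+V(-t)$ decreases up to $t_0$. If $\beta=0$, its minimum is $c$. Otherwise, for $t\ge t_0$ it equals $o\beta^2/z+z+c$, where $z=V(-t)-c$ ranges over $[\beta,\infty)$. Its minimum is then $c+2\beta\sqrt o$. The case $o\le1$ follows from $h(o)=oh(1/o)$ and continuity. ∎

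### Proof of Corollary 2

Let $-\gamma$ be the slope of $V$ on $(-\infty,0]$, and put $\beta=V(t_0)$. Condition (d) says that this slope persists up to $t_0$, and that $V(t)=\beta^2/\{\beta+\gamma(t-t_0)\}$ for $t>t_0$. These are the two stated forms, according as $\beta=0$ or $\beta>0$.

For $V_D$ we have $c=2$ and $\beta=1$, so (2) becomes (6). Its left side decreases strictly in $w$ and its right side increases strictly, so the root is unique. The strict improvement is the last assertion of Lemma A.2. ∎

### Proof of Theorem 3

(a) First, $h(o)\to\infty$. Otherwise $V(-t(o))$, and hence $t(o)$, would stay bounded, and positivity of $V$ would force $oV(t(o))\to\infty$.

Fix $\lambda=1$ or any $\lambda\in(1,\Lambda)$. Choose uniform distributions $U_k$, on intervals moving to infinity, such that $U_k(a)/U_k(b)$ or its reciprocal is at least $\lambda$. There is then $\theta_k\in[0,1]$ with
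$$\theta_kU_k(b)+(1-\theta_k)U_k(a)=\lambda\{(1-\theta_k)U_k(b)+\theta_kU_k(a)\}.$$
Put $m_k=U_k(h)^{-1/2}\to0$, let $U_k'$ be uniform on $(1,1+1/k)$, and set
$$\mu_+=\theta_km_kU_k,\qquad\mu_-=(1-\theta_k)m_kU_k+U_k'.$$
Define $w_k$ by (A.3). The contributions of $U_k$ to the two sums in (A.3) have ratio $\lambda$ and total $m_kU_k(h)\to\infty$. Those of $U_k'$ are at most $h(2)$. Hence $w_k\to w=\lambda^{1/p'}$.

Realize these measures at weight $w_k$ by Lemma A.3(c), with factor $\delta_k$. The norm rule is $\phi_{w_k}$, and it has $e_-\ge\delta_k$. Modify this rule on the interval $(1,1+1/k)$ by predicting "−1" there with probability $\rho$. The resulting errors, divided by $\delta_k$, converge to $(\rho/w,\,1-\rho)$. The smallest $L_p$ norm of such a vector is $1/|(w,1)|_{p'}=(1+\lambda)^{-1/p'}$. Thus $\kappa_p(V)\ge(1+\lambda)^{1/p'}$, and $1/p'=1-1/p$.

(b) For every $w\ge1$, the optimality of $\phi_w$ and Hölder's inequality give
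$$|\mathbf e(w)|_p\le we_+(w)+e_-(w)\le(1+w^{p'})^{1/p'}e_p^*. \tag{A.4}$$
Let $w$ be balancing. Interchanging the classes if necessary, assume $w\ge1$. If $w^{p'}\le\Lambda'$, then (A.4) proves the claim.

Otherwise, put $A_+=\mu_+(b-c)+\mu_-(a)$ and $A_-=\mu_-(b-c)+\mu_+(a)$. Then $A_->0$ and $A_+\le\Lambda'A_-$. By (A.3),
$$c(|\mu_+|-w^{p'}|\mu_-|)=w^{p'}A_--A_+>0.$$
Hence $e_+(w)>w^se_-(w)$. Lemma A.2 and (A.4) now give $|\mathbf e(w)|_p\le|\mathbf e(1)|_p\le2^{1/p'}e_p^*$.

Finally, $a$ and $b$ are bounded away from zero and infinity on each interval $(1,o_0]$. If $\Lambda<\infty$, part (b) therefore applies with $c=0$. ∎

### Proof of Theorem 4

For DWD, $a\le b\le3a$, so (A.3) gives $1/3\le w^{p'}\le3$. Let $\mathbf W=(w,1)/|(w,1)|_{p'}$. Then $W_j\ge W_j^{p'}\ge1/4$, and the two weights differ by a factor of at most $3$.

Write $\mathbf R=\mathbf R(f)$, $\mathbf R^\circ=\mathbf R(f_w)$, and $M=|\mathbf R^\circ|_p$. We have
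$$R_j^\circ=MW_j^s,\qquad M\le\mathbf W\cdot\mathbf R\le M+\Delta,\qquad M\le|\mathbf R(f_1)|_1=2\!\int\!\min(g_+,g_-)+2B\le4B.$$

We first bound $R_j$ from above. Put $\mathbf R'=M\mathbf R/(M+\Delta)$. Then $|\mathbf R'|_p=M$, $R_j\le R_j'+\Delta$, and $\mathbf W\cdot\mathbf R'\ge M-\Delta$. If $p=\infty$, then $R_j'\le R_j^\circ$. If $p<\infty$, then
$$\sum_j\bigl\{(R_j')^p-(R_j^\circ)^p-p(R_j^\circ)^{p-1}(R_j'-R_j^\circ)\bigr\}=pM^{p-1}(M-\mathbf W\cdot\mathbf R')\le pM^{p-1}\Delta,$$
and every summand is nonnegative. Since $(R_j^\circ/M)^p=W_j^{p'}\ge1/4$, we have $t^{p-2}\ge M^{p-2}/4$ on $[R_j^\circ,M]$. Taylor's theorem gives $(R_j'-R_j^\circ)_+^2\le8sM\Delta$. In all cases,
$$R_j\le R_j^\circ+\Delta+\sqrt{32sB\Delta}. \tag{A.5}$$

Next we bound $u_j(f)$ from below. Put $A=B\sqrt{W_+W_-}$ and $X_j=W_ju_j(f)$. Note that $W_ju_j(f_w)=A$ for both classes. Since $\phi_w$ minimizes $\mathbf W\cdot\mathbf e$, identity (3) gives $X_++X_-\le2A+\Delta$. The Cauchy–Schwarz inequality gives $u_+(f)u_-(f)\ge B^2$, that is, $X_+X_-\ge A^2$.

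Therefore $(X_j-A)^2\le\Delta X_j$, which implies $X_j\ge A-\sqrt{A\Delta}$. As $A/W_j^2\le4\sqrt3B<7B$,
$$u_j(f)\ge u_j(f_w)-\sqrt{7B\Delta}. \tag{A.6}$$
Subtract (A.6) from (A.5) and use (3) to obtain the first claim. The triangle inequality and the safety of DWD give (7). ∎

### Proof of Corollary 5

We use the standard Rademacher bound (Mohri, Rostamizadeh, and Talwalkar 2018, theorem 3.3). Suppose a function class takes values in an interval of length $l$ and has Rademacher complexity $\mathfrak R_n$. Then each one-sided uniform deviation of its sample means is at most $2\mathfrak R_n+l\sqrt{\log(1/\delta')/(2n)}$, with probability at least $1-\delta'$.

The loss $V_D$ is 1-Lipschitz, so here $l\le2r$ and, by contraction, $\mathfrak R_n\le r/\sqrt n$. Apply the bound to both sides and both classes with $\delta'=\delta/4$. The sample and population objectives then differ on $\mathcal F$ by at most $r\{2+\sqrt{2\log(4/\delta)}\}(n_+^{-1/2}+n_-^{-1/2})$. Hence $\Delta(\hat f)$ is at most the stated value. ∎

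### Proof of Theorem 6

Let $D(w)=e_+(w)-w^se_-(w)$, and assume without loss of generality that $D(1)\ge0$. We show by induction that $f^{(k)}=f_{w_k}$, with $1=w_0\le w_1\le\cdots$ and $D(w_k)\ge0$.

Given $w_k$, consider for $w\ge w_k$ the vector
$$\mathbf z(w)=\mathbf R(f_w)-\mathbf u(f_{w_k})=2\mathbf e(w)+B\bigl(w^{-1/2}-w_k^{-1/2},\;w^{1/2}-w_k^{1/2}\bigr). \tag{A.7}$$
The continuous function $z_+-w^sz_-$ is nonnegative at $w_k$ and tends to $-\infty$. Let $w_{k+1}\ge w_k$ be a root. Put $\mathbf z=\mathbf z(w_{k+1})$ and $\mathbf W=(w_{k+1},1)$. Since $z_-\ge0$, the vector $\mathbf z$ is a nonnegative multiple of $\mathbf W^s$. For every $f$,
$$|\mathbf W|_{p'}\,|\{\mathbf R(f)-\mathbf u(f_{w_k})\}_+|_p\ge\mathbf W\cdot\{\mathbf R(f)-\mathbf u(f_{w_k})\}\ge\mathbf W\cdot\mathbf z=|\mathbf W|_{p'}|\mathbf z|_p.$$
The pointwise DWD minimizer is unique for $o\ne1$, so $f^{(k+1)}=f_{w_{k+1}}$. By (A.7), $2D(w_{k+1})\ge z_+-w_{k+1}^sz_-=0$. This completes the induction, and Lemma A.2 gives $E_{k+1}\le E_k$.

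The arithmetic–geometric mean inequality gives $\mathbf W\cdot\mathbf u(f_{w_{k+1}})\le\mathbf W\cdot\mathbf u(f_{w_k})$. Hence
$$\mathbf W\cdot\mathbf z\le2\mathbf W\cdot\mathbf e(w_{k+1})\le2|\mathbf W|_{p'}e_p^*,$$
and so $|\mathbf z|_p\le2e_p^*$. By (A.7) again,
$$2E_{k+1}\le|\mathbf z|_p+B(w_k^{-1/2}-w_{k+1}^{-1/2}).$$
Summing and using monotonicity, $k(E_k-e_p^*)\le\sum_{i=1}^k(E_i-e_p^*)\le B/2$. ∎

### Proof of Theorem 7

Let $G$ denote the geometric mean, and put
$$H(\mathbf W)=\int h(W_1g_1,\dots,W_Kg_K),\qquad Q(\mathbf W)=H(\mathbf W)/|\mathbf W|_{p'}.$$
Wherever $h$ is differentiable, every minimizing score has loss vector $\nabla h$. In each case below, $h$ is differentiable at almost every point of integration, and dominated convergence gives $\nabla H(\mathbf W)=\mathbf R(f_{\mathbf W})$. Any positive local maximizer of $Q$ is therefore balancing.

Also, $h$ cannot be linear. Otherwise a single score would be optimal for every $\mathbf g$, contrary to Assumption 3.

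*Sufficiency.* Let $B=\int G(\mathbf g)$. Under (8),
$$H(\mathbf W)=(\alpha+c)\sum_jW_j-c\int\max_jW_jg_j+K\beta B\,G(\mathbf W).$$
Let $\mathbf W$ maximize this continuous function subject to $\mathbf W\ge0$ and $|\mathbf W|_{p'}=1$. Suppose $\mathbf W$ has $N\ge1$ zero coordinates, and raise each of them to a small $\varepsilon$.

If $\beta>0$, the last term gains order $\varepsilon^{N/K}$, which dominates the other changes, all $O(\varepsilon)$. If $\beta=0$, then $c>0$ and $H$ gains $(\alpha+c)N\varepsilon+o(\varepsilon)$, since the densities are positive. For $p'>1$, the norm gains $o(\varepsilon)$. For $p'=1$, it gains $N\varepsilon$, but $H(\mathbf W)<\alpha+c$. In every case $Q$ increases, a contradiction.

Thus $\mathbf W$ is positive and balancing, and for some $M$,
$$R_j(f_{\mathbf W})=\alpha+ce_j(\mathbf W)+\beta BG(\mathbf W)/W_j=MW_j^s\quad\text{for all }j.$$
It follows that $ce_j/W_j^s=M-\alpha W_j^{-s}-\beta BG(\mathbf W)W_j^{-1-s}$, which does not decrease on passing to a class of larger weight. If $c>0$, Lemma A.2 with $\mathbf W^0=\mathbf 1$ proves safety. If $c=0$, then $\beta>0$ and the weights must all be equal.

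*Necessity.* Fix $\eta\in(0,1/K)$, and take the sample space $S=\{\mathbf x:\sum_jx_j=1,\ \min_jx_j\ge\eta\}$ with Lebesgue measure. Define, almost everywhere, the bounded functions
$$\zeta_j(\mathbf x)=x_jI[x_j<\max_kx_k],\qquad\lambda_j(\mathbf x)=x_j\,\partial_jh(\mathbf x).$$
Let $\xi$ be any bounded function orthogonal in $L^2(S)$ to all differences $x_j-x_k$ and $\zeta_j-\zeta_k$. For small $\delta$, take densities $g_j\propto x_j(1+\delta\xi)$. By symmetry and orthogonality, they share one normalizing constant, and the MWGE rule has equal errors. By Lemma A.1(b), that rule is the only optimal one.

If $\mathbf W$ is not a multiple of $\mathbf 1$, then $\phi_{\mathbf W}$ and $\phi_{\mathbf 1}$ differ on an open set near the center of $S$. At $\delta=0$, the class risks of $f_{\mathbf 1}$ are equal by symmetry. For such $\mathbf W$, Assumption 3 then gives
$$H(\mathbf W)<\mathbf W\cdot\mathbf R(f_{\mathbf 1})\le|\mathbf W|_{p'}Q(\mathbf 1).$$
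So, at $\delta=0$, the function $Q$ has a strict maximum at equal weights, up to scale. As $\delta\to0$, the perturbed $Q$ converges to this function locally uniformly. It therefore has a positive local maximizer for small $\delta>0$, and this weight vector is balancing.

Safety forces the corresponding rule to equal $\phi_{\mathbf 1}$, so the weights are equal. Hence the class risks of $f_{\mathbf 1}$ remain equal under the perturbation, which gives $\int(\lambda_1-\lambda_2)\xi=0$.

Since $\xi$ was arbitrary, $\lambda_1-\lambda_2$ lies in the span of the differences above. Exchange the first two coordinates and subtract. The terms with index above $2$ cancel, leaving
$$\lambda_1-\lambda_2=\alpha(x_1-x_2)+c(\zeta_1-\zeta_2)\quad\text{almost everywhere}.$$
By symmetry, the same constants serve for every pair of indices. They do not depend on $\eta$, because $x_1-x_2$ and $\zeta_1-\zeta_2$ are linearly independent on each $S$.

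Let $\psi$ be $h$ minus the first two terms of (8). We have shown that $g_j\partial_j\psi$ is almost everywhere the same for all $j$. Since $\psi$ is homogeneous of degree one, Euler's identity makes this common value $\psi/K$. The locally Lipschitz function $\psi/G$ thus has zero gradient almost everywhere, and is constant. This proves (8).

Concavity on a region with a fixed largest coordinate gives $\beta\ge0$. Concavity across the boundary between two such regions gives $c\ge0$. Nonnegativity of $h$ near a coordinate axis gives $\alpha\ge0$. As $h$ is not linear, $c$ and $\beta$ are not both zero.

*The loss (9).* It is convex, being a partial minimum of a jointly convex function. The minimizing $(\boldsymbol\rho,\boldsymbol\tau)$ does not depend on $y$. Taking $j=y$ shows that $\boldsymbol\ell(\mathbf f)$ dominates a vector of the form $\mathbf v=2(\mathbf 1-\boldsymbol\rho)+\boldsymbol\tau$. Conversely, $\boldsymbol\ell(-\mathbf v)\le\mathbf v$ for each such vector. The envelope is therefore
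$$\min_{\mathbf v}\mathbf g\cdot\mathbf v=2\Bigl(\sum_jg_j-\max_jg_j\Bigr)+KG(\mathbf g).$$
If $\mathbf g$ has a unique largest coordinate, every minimizer has $\ell_y=2I[g_y<\max_jg_j]+G(\mathbf g)/g_y$. Since $\ell_y-\ell_k=f_k-f_y$, the largest score belongs to that class. Thus Assumption 3 holds. ∎
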